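# NEAR-MINIMAX MODEL-FREE REINFORCEMENT LEARNING FROM ONE TRAJECTORY OF A STATIONARY POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a learner with $\widetilde O(SA)$ working space that watches one trajectory of a weakly communicating Markov decision process with $S$ states and $A$ actions. An unknown stationary behavior policy chooses the actions. We assume that it reaches the state–action pairs that some Bellman-optimal policy uses on the communicating class. Let $\mu$ be the smallest stationary frequency of these pairs, $t_{\rm hit}$ their largest expected hitting time, and $H=\max\{1,\mathrm{sp}(h^\star)\}$ the optimal bias span. Our algorithm is given the trajectory length but none of these parameters. With high probability, it returns a deterministic policy whose average reward is $\epsilon$-optimal from every state, using

$$\widetilde O\Big(\frac{H}{\mu\epsilon^2}+t_{\rm hit}\Big)$$

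transitions. For deterministic output, both terms are necessary in the worst case, even with unlimited memory. For discount factors $\gamma\ge1/2$, under the analogous coverage assumption, we obtain $\widetilde O\big(\mu^{-1}(1-\gamma)^{-3}\epsilon^{-2}+t_{\rm hit}\big)$ over the full accuracy range. In both bounds, the cost of slow mixing is multiplied by no polynomial in the horizon or in $1/\epsilon$.

The proof rests on (i) a comparison between the local clocks of different states, which replaces mixing arguments, and (ii) an entropy inequality that bounds estimation error by the algorithm's own Bellman residual.

## 1 INTRODUCTION

Q-learning has two defining features (Watkins & Dayan, 1992). It stores one number per state–action pair, and it learns from experience generated by another policy. The first feature is now usually formalized by calling an algorithm *model-free* if it uses $\widetilde O(SA)$ space.

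With a simulator, this restriction costs only logarithmic factors in minimax sample complexity. For weakly communicating average-reward MDPs, the optimal rate is $SAH/\epsilon^2$ (Wang et al., 2022; Zurek & Chen, 2024). The Recover-and-Discard algorithm (Anonymous, 2026) attains it as $\epsilon\to0$, by discarding transition rows and sampling them again when they are needed. Chen et al. (2026) attain it at every accuracy.

These algorithms can afford to forget because they can request any pair at any time. An off-policy learner has to wait until the trajectory comes back. A learner that stores its data needs only enough samples of each pair, in any order. A model-free learner must carry out a long sequence of dependent Bellman updates, and it appears to wait at every one of them. The bounds for asynchronous Q-learning reflect this through the term $t_{\rm mix}/(\mu_{\min}(1-\gamma))$, a waiting time multiplied by the horizon (Li et al., 2022; 2024a). We therefore ask: *can a model-free learner be minimax optimal when it cannot recover discarded data on demand?*

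**Table 1:** Model-free guarantees, with logarithmic factors omitted. Here $\mu_{\min}$ is the smallest stationary frequency over all pairs. We have $\mu\ge\mu_{\min}$ and $t_{\rm hit}=O(t_{\rm mix}/\mu)$. The third row concerns estimation of $Q^\star$ with $\epsilon\le1$.

| Method | Criterion | Data | Samples |
|---|---|---|---|
| Anonymous (2026) | Average | Simulator | $SAH/\epsilon^2+S^{14/3}(AH/\epsilon)^{4/3}$ |
| Chen et al. (2026) | Average | Simulator | $SAH/\epsilon^2$ |
| Li et al. (2022) | Discounted | Trajectory | $\frac{1}{\mu_{\min}(1-\gamma)^3\epsilon^2}+\frac{t_{\rm mix}}{\mu_{\min}(1-\gamma)}$ |
| **This work** | Discounted | Trajectory | $\frac{1}{\mu(1-\gamma)^3\epsilon^2}+t_{\rm hit}$ |
| **This work** | Average | Trajectory | $\frac{H}{\mu\epsilon^2}+t_{\rm hit}$ |
| Lower bound, any memory | Average | Trajectory | $\frac{H}{\mu\epsilon^2}+t_{\rm hit}$ |

**Our contribution.** The answer is yes, up to logarithmic factors, for stationary behavior policies that cover a Bellman-optimal policy (Theorems 4.1 and 5.1). The behavior chain may be periodic or nonreversible, and it need not play the other actions. The algorithm reads each transition once and spends polylogarithmic time on it. It also satisfies a variance-dependent guarantee for discounted problems (Theorem 4.2). Our guarantees are for a given trajectory length, and we do not provide a stopping rule.

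The analysis has two main ingredients.

**Changing clocks.** We measure the error at each state on that state's own clock, which advances when the state is visited. A nonnegative quantity that starts at zero and rises only at visits to $y$ has its largest expected integral on the clock of $y$. This lets us telescope along an optimal policy even though its states are updated at very different times. The hitting time enters through boundary terms.

**An entropy bound for value increments.** We estimate the current value as a sum of increments between randomly timed snapshots. The difficulty of estimating an increment is measured by its entropy under a transition row. These entropies telescope to Bellman residuals, which gives a self-bounding inequality. No limit on the speed of the updates is needed.

### 1.1 Related work

**Model-free learning with a simulator.** Monotone lower bounds with variance reduction go back to Sidford et al. (2018), and Jin et al. (2024) reduce their burn-in by truncating the updates. Average-reward guarantees appear in Zhang & Xie (2023), Lee et al. (2025), Anonymous (2026) and Zurek & Chen (2026). The closest algorithm to ours is that of Chen et al. (2026), from which we take the decomposition into snapshot differences at dyadic scales. Their iteration is optimistic and synchronous, and it limits how far a value can move in one round. Running it directly on a trajectory would require waiting for every pair in every round.

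**Off-policy trajectories.** Asynchronous Q-learning has been analyzed through cover times (Even-Dar & Mansour, 2003) and mixing times (Li et al., 2022; 2024a). Yan et al. (2023) add pessimism and obtain the optimal discounted rate for small $\epsilon$ under single-policy concentrability, a different coverage condition from ours. Lee et al. (2026) obtain model-free average-reward guarantees of order $\epsilon^{-2}$ from one trajectory. For model-based offline learning, see Li et al. (2024b) and Zurek et al. (2025). We know of no earlier model-free bound with the optimal leading term and a horizon-free additive waiting time.

**Borrowed tools.** We use the total-variance argument of Azar et al. (2013) and the empirical Bernstein bounds of Maurer & Pontil (2009). Selecting a discount factor by a lower confidence bound follows Zurek & Chen (2025). Random snapshot times appear in loopless variance reduction (Kovalev et al., 2020). We use them because independently chosen times see typical behavior (Wolff, 1982). The hitting-time identities are classical (Aldous & Fill, 2002).

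## 2 PRELIMINARIES

Let $(\mathcal S,\mathcal A,P,r)$ be a finite MDP. We write $P_{s,a}f$ for the mean of $f$ at the next state and $\mathbb V(p,f)$ for the variance of $f$ under $p$. We set $z^\pm=\max\{\pm z,0\}$. The letter $C$ denotes universal constants.

**Average reward.** The MDP is weakly communicating if it has a closed class $\mathcal S^\circ$ of mutually reachable states and all other states are transient under every policy. Let $\rho^\pi(s)$ be the long-run average reward of $\pi$ from $s$. The optimal value $\rho^\star$ does not depend on $s$, and some $h^\star$ satisfies

$$\rho^\star+h^\star(s)=\max_a\{r(s,a)+P_{s,a}h^\star\}\tag{1}$$

(Puterman, 1994). Fix such an $h^\star$ and put $H=\max\{1,\max h^\star-\min h^\star\}$. A deterministic policy that attains the maxima in (1) is *Bellman-optimal*.

**Discounted values.** For $\gamma\in[1/2,1)$ and $\alpha=1-\gamma$, the normalized value $v^\pi\in[0,1]^S$ solves $v^\pi=\alpha r_\pi+\gamma P_\pi v^\pi$. Let $v^\star=\max_\pi v^\pi$. The usual discounted value is $v^\pi/\alpha$. In a weakly communicating MDP, averaging this equation under the stationary law of each recurrent class gives

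$$\rho^\pi(s)\ge\min_{x\in\mathcal S^\circ}v^\pi(x)\qquad\text{for every }s.\tag{2}$$

**Data and resources.** The learner observes $(s_t,a_t,R_t,s_{t+1})$ for $t=1,\dots,T$, in order. The state $s_1$ is arbitrary, and $a_t\sim\pi_b(\cdot\mid s_t)$ for an unknown stationary policy $\pi_b$. Given the past, the law of $(R_t,s_{t+1})$ depends only on $(s_t,a_t)$. The reward $R_t\in[0,1]$ has mean $r(s_t,a_t)$. Space counts stored scalars, and time counts arithmetic operations. For a failure probability $\delta$, put $\ell=\lceil C_0\log(2SAT/\delta)\rceil$, where $C_0$ is a large universal constant.

**Coverage.** Let $\pi$ be deterministic, and let $\mathcal C\ne\emptyset$ be closed under $\pi$. Define

$$t_{\rm hit}=\max_{z\in\mathcal S,\ x\in\mathcal C}\mathbb E\big[\min\{t\ge1:(s_t,a_t)=(x,\pi(x))\}\ \big|\ s_1=z\big].$$

We say that $\pi_b$ *covers* $(\pi,\mathcal C)$ if $t_{\rm hit}<\infty$. The behavior chain then has a unique stationary law $\nu$. For $x\in\mathcal C$, abbreviate

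$$P_x=P_{x,\pi(x)},\qquad r_x=r(x,\pi(x)),\qquad \mu_x=\nu(x)\pi_b(\pi(x)\mid x),\qquad \mu=\min_{x\in\mathcal C}\mu_x .$$

**Occupancy.** For $s\in\mathcal C$, let $d_s$ be the probability vector on $\mathcal C$ that satisfies

$$d_s(y)=\alpha\mathbf 1\{y=s\}+\gamma\sum_xd_s(x)P_x(y).\tag{3}$$

Put $\kappa=\max_{s\in\mathcal C}\sum_xd_s(x)/\mu_x$, so that $1\le\kappa\le1/\mu$. For $f\ge0$ on $\mathcal C$, equation (3) gives $\gamma\sum_xd_s(x)P_xf^2\le\sum_xd_s(x)f(x)^2$. Hence

$$\gamma^2\sum_xd_s(x)\mathbb V(P_x,f)\le2\|f\|_\infty\sum_xd_s(x)\big(f(x)-\gamma P_xf\big)^+.\tag{4}$$

## 3 THE ALGORITHM

Algorithm 1 runs one discounted learner for each dyadic horizon, all on the same trajectory. Each learner produces a policy and a lower bound on its value, and the best lower bound decides the output.

> **Algorithm 1** Unknown-span learning from one trajectory
>
> **Input:** $S,A,T,\delta$
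>
> 1. Run $\mathrm{ASCEND}(\alpha)$ in parallel for $\alpha=2^{-1},\dots,2^{-\lceil\log_2T\rceil}$, obtaining $(L_\alpha,\widehat\pi_\alpha)$.
> 2. Let $\widehat{\mathcal S}$ be the set of states seen at times in $(T/2,T]$.
> 3. **Return** $\widehat\pi_\alpha$ for an $\alpha$ that maximizes $\min_{s\in\widehat{\mathcal S}}L_\alpha(s)$.

### 3.1 Records and lower confidence bounds

Let $\Lambda=\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$. A *record* summarizes observations $X_1,\dots,X_m\in[0,1]$. It stores $m$ and, for each $\lambda\in\Lambda$, the sample mean $\bar X_\lambda$ and unbiased sample variance $\widehat V_\lambda$ of the values $\min\{X_i,\lambda\}$. Set $\mathrm{LCB}=0$ if $m\le1$, and otherwise

$$\mathrm{LCB}=\max_{\lambda\in\Lambda}\Big(\bar X_\lambda-\sqrt{2\widehat V_\lambda\ell/m}-\frac{7\lambda\ell}{3(m-1)}\Big)^+.$$

**Lemma 3.1.** *For $m$ independent copies of $X\in[0,1]$, with probability at least $1-5\ell e^{-\ell}$, every real $\lambda\ge1/T$ satisfies*

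$$0\le\mathbb EX-\mathrm{LCB}\le\mathbb E(X-\lambda)^++C\sqrt{\frac{\ell\,\mathbb E\min\{\lambda^2,(X-\mathbb EX)^2\}}{m+1}}+\frac{C\lambda\ell}{m+1}.\tag{5}$$

### 3.2 Monotone updates with random snapshots

Let $N=2^J$ be the largest power of two not exceeding $\max\{1,T/(4\ell^3)\}$. Note that $J+1\le\ell$. The learner keeps a value vector $L$, a vector $M$ of best scores, and snapshots $L^0,\dots,L^J$. Each state–action pair has one record at each level $j\in\{0,\dots,J\}$.

> **Algorithm 2** $\mathrm{ASCEND}(\alpha)$
>
> Set $L=M=0$ and choose $\widehat\pi$ arbitrarily. **For** $t=1,\dots,T$:
>
> 1. Set $L(s_t)\leftarrow M(s_t)$.
> 2. Draw an independent *mark* $\zeta_t\in\{0,\dots,J\}$ with $\mathbb P(\zeta_t\ge j)=2^{-j}$, except that $\zeta_1=J$. For every $j\le\zeta_t$, set $L^j\leftarrow L$ and empty all level-$j$ records.
> 3. Compute the score $q=\min\{1,\ \mathrm{LCB}_J(s_t,a_t)+\gamma\sum_{j<J}\mathrm{LCB}_j(s_t,a_t)\}$. If $q>M(s_t)$, set $M(s_t)\leftarrow q$ and $\widehat\pi(s_t)\leftarrow a_t$.
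> 4. Add $\alpha R_t+\gamma L^J(s_{t+1})$ to the level-$J$ record of $(s_t,a_t)$. For each $j<J$, add $L^j(s_{t+1})-L^{j+1}(s_{t+1})$ to its level-$j$ record.
>
> **Return** $(L,\widehat\pi)$.

The vector $L$ is nondecreasing, so all observations lie in $[0,1]$. Since $L^0=L$ after Step 2, the means estimated in Step 3 telescope to $\alpha r(s_t,a_t)+\gamma P_{s_t,a_t}L$. Appendix A implements Step 2 lazily, without a pass over the tables.

**Remark 3.2.** A new score reaches $L(s)$ only at the next arrival at $s$. Each increase of $L(s)$ is therefore decided before the trajectory leaves $s$, which lets us apply the Markov property there.

## 4 SAMPLE COMPLEXITY ANALYSIS

**Theorem 4.1** (Average reward). *Suppose that the MDP is weakly communicating and that $\pi_b$ covers $(\pi,\mathcal S^\circ)$ for a Bellman-optimal policy $\pi$. If $T\ge2000\,\ell^3t_{\rm hit}$, then with probability at least $1-\delta$ the output of Algorithm 1 satisfies*

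$$\rho^\star-\rho^{\widehat\pi}(s)\le C\ell^8\sqrt{\frac H{\mu T}}\qquad\text{for every }s\in\mathcal S.$$

*Thus $\widetilde O(H/(\mu\epsilon^2)+t_{\rm hit})$ transitions suffice for every $\epsilon\in(0,1]$. The algorithm uses $O(SA\log^3T)$ space and $O(\log^3T)$ time per transition.*

For a vector $U$, let $\mathrm{sd}_U(x)$ be the standard deviation of $\alpha R+\gamma U(s')$ in one transition from $(x,\pi(x))$. Define

$$\Sigma(U)=\max_{s\in\mathcal C}\sum_xd_s(x)\frac{\mathrm{sd}_U(x)}{\sqrt{\mu_x}}.$$

**Theorem 4.2** (Discounted reward). *Let $\gamma\in[1/2,1)$, let $\pi$ be discount-optimal, and suppose that $\pi_b$ covers $(\pi,\mathcal C)$. If $T\ge2000\,\ell^3t_{\rm hit}$, then with probability at least $1-\delta$ the output of $\mathrm{ASCEND}(\alpha)$ satisfies*

$$\max_{s\in\mathcal C}\big(v^\star(s)-v^{\widehat\pi}(s)\big)\le C\Big(\frac{\ell^2\Sigma(v^\star)}{\alpha\sqrt T}+\frac{\ell^{15}\kappa}{\alpha T}\Big).$$

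*Moreover, $\Sigma(v^\star)\le\sqrt{5\alpha\kappa}$. Thus, for every $\epsilon\in(0,1/(1-\gamma)]$, unnormalized error $\epsilon$ on $\mathcal C$ is attained with $\widetilde O(\kappa(1-\gamma)^{-3}\epsilon^{-2}+t_{\rm hit})$ transitions.*

Both theorems follow from one comparison result.

**Proposition 4.3.** *Suppose that $\pi_b$ covers $(\pi,\mathcal C)$ and $T\ge2000\,\ell^3t_{\rm hit}$. Let $\beta\ge0$, and let $U$ satisfy*

$$v^\star(x)\le U(x)\le2,\qquad U(x)\le\alpha r_x+\gamma P_xU+\alpha\beta\qquad(x\in\mathcal C).$$

*With probability at least $1-\delta/(2\ell)$, the output of $\mathrm{ASCEND}(\alpha)$ satisfies $L\le v^{\widehat\pi}$ and*

$$\max_{\mathcal C}(U-L)\le C\Big(\beta+\frac{\ell^2\Sigma(U)}{\alpha\sqrt T}+\frac{\ell^{15}\kappa}{\alpha T}\Big).$$

*The conclusion $L\le v^{\widehat\pi}$ needs none of the hypotheses.*

We now assume the hypotheses of the proposition and write $\Sigma=\Sigma(U)$. They imply $N\ge T/(8\ell^3)\ge250\,t_{\rm hit}$.

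### 4.1 Progress within one epoch

**The reference run.** We analyze a run that continues forever and in which every confidence bound is moved to the nearest number satisfying (5) for all $\lambda\ge1/T$. Here $X$ is one fresh observation for the record, given the current snapshots. Appendix A shows that, with probability at least $1-\delta/(4\ell)$, this run agrees with the actual run through time $T$.

Let $L_t$ denote $L$ after Step 1 at time $t$. In the reference run, the score at time $t$ is at most $\alpha r(s_t,a_t)+\gamma P_{s_t,a_t}L_t$. We always have $L\le M$, and $M$ is nondecreasing. Hence $M\le\alpha r_{\widehat\pi}+\gamma P_{\widehat\pi}M$ at all times, and so

$$L\le M\le v^{\widehat\pi}\le v^\star.\tag{6}$$

**Quantities to track.** Let $\sigma_j(t)$ be the last time $t'\le t$ with $\zeta_{t'}\ge j$. On $\mathcal C$, define the gap, the residual, and the recent increments by

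$$G_t=U-L_t,\qquad \Delta_t(x)=\alpha r_x+\gamma P_xL_t-L_t(x),\qquad D^j_t=L_t-L_{\sigma_j(t)}.$$

The gap is nonnegative and nonincreasing, and

$$G_t(x)-\gamma P_xG_t\le\alpha\beta+\Delta_t(x),\qquad D^j_t(x)-\gamma P_xD^j_t=\Delta_{\sigma_j(t)}(x)-\Delta_t(x).\tag{7}$$

Let $\Phi(z)=(z+1/T)\log(1+Tz)-z$. On $[0,1]$ we have $\Phi(0)=0$, $0\le\Phi'\le\ell$ and $\Phi''(z)=1/(z+1/T)$. The *entropy* of an increment is

$$\mathrm{Ent}^j_t(x)=P_x\Phi(D^j_t)-\Phi(P_xD^j_t)\ge0.$$

**Epochs and local clocks.** Let $\mathcal F_t$ be the history through $s_t$ and $\zeta_t$, excluding $a_t$. An *epoch* is an interval $[t_0,t_+)$ between consecutive marks equal to $J$. Its length is geometric with mean $N$. In this subsection and in Appendices B–D, we fix an epoch and condition on $\mathcal F_{t_0}$.

A *visit* to $x\in\mathcal C$ is a time at which $(s_t,a_t)=(x,\pi(x))$. For a bounded adapted process $F$, define its integral on the clock of $x$ by

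$$\langle F\rangle_x=\frac1{\mu_x}\mathbb E\sum_{t_0\le t<t_+}F_t\mathbf 1\{t\text{ is a visit to }x\}=\frac1{\nu(x)}\mathbb E\sum_{t_0\le t<t_+}F_t\mathbf 1\{s_t=x\}.$$

Fix $s\in\mathcal C$ and write $d=d_s$. For a process with one coordinate per state, let $[\![F]\!]=\sum_xd(x)\langle F(x)\rangle_x$. Suppose that $G_{t_0}\le u\le2$ on $\mathcal C$, and put

$$E=[\![\Delta^+]\!],\qquad I=N\sum_xd(x)\Delta^+_{t_0}(x),\qquad W=2N\alpha\beta+2\kappa+u\alpha t_{\rm hit}.$$

Thus $E$ is the positive residual accumulated during the epoch, and $I$ measures the residual at its start. Let $I'$ be the value of $I$ for the next epoch.

The next three lemmas are proved in Appendices B, C and D. The first bounds the gap and the entropies by residuals.

**Lemma 4.4.** *We have $\alpha\langle G(s)\rangle_s+[\![\Delta^-]\!]\le E+W$. For every $j$,*

$$[\![\mathrm{Ent}^j]\!]\le2\ell\big([\![\Delta^-]\!]+[\![\Delta^+_{\sigma_j}]\!]\big).$$

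The second shows that residuals at snapshot times are typical.

**Lemma 4.5.** *For every $j$,*

$$[\![\Delta^+_{\sigma_j}]\!]\le E+\kappa+2I,\qquad \mathbb EI'\le E+\kappa+I/8.$$

*With probability at least $3/4$, the epoch contains at least $N\mu_s/8$ visits to $s$.*

The third bounds the residual by a small multiple of the entropies.

**Lemma 4.6.** *For every $\xi\in(0,1]$,*

$$E\le3\ell\xi\sum_{j=0}^J[\![\mathrm{Ent}^j]\!]+\xi(I+W)+C\sqrt{\ell N}\,\Sigma+C\ell^6\kappa/\xi^2.$$Lemmas 4.4 and 4.5 give $[\![\mathrm{Ent}^j]\!]\le4\ell(E+I+W)$. Taking $\xi=1/(200\ell^3)$ in Lemma 4.6 yields

$$E\le0.07(E+I+W)+C\big(\sqrt{\ell N}\,\Sigma+\ell^{12}\kappa\big).$$

The quantity $E$ is finite, so we may rearrange. With $Y=W+C(\sqrt{\ell N}\,\Sigma+\ell^{12}\kappa)$, we obtain $E\le I/8+Y$. Consequently,

$$\mathbb EI'\le I/4+2Y,\qquad \alpha\langle G(s)\rangle_s\le I/8+2Y.\tag{8}$$

### 4.2 Proof of Proposition 4.3

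Call $J+1$ consecutive epochs a *phase*. Condition on the history at the start of a phase, and suppose that $G\le u\le2$ there. The same $u$ is valid throughout the phase.

Initially $I\le N$. By (8), the expectation of $I$ in the last epoch is at most $N4^{-J}+8Y/3\le4Y$. Let $n$ be the number of visits to $s$ in that epoch, and let $G_{\rm end}$ be the gap at its end. Monotonicity and (8) give

$$\mathbb E\big[G_{\rm end}(s)\,n/\mu_s\big]\le3Y/\alpha.$$

Apply Markov's inequality and the last claim of Lemma 4.5. With probability at least $1/2$,

$$G_{\rm end}(s)\le\frac{96Y}{\alpha N}\le\eta+\frac u2,\qquad\text{where}\quad\eta=C\Big(\beta+\frac{\sqrt\ell\,\Sigma}{\alpha\sqrt N}+\frac{\ell^{12}\kappa}{\alpha N}\Big).\tag{9}$$

The second inequality uses $N\ge250\,t_{\rm hit}$.

Once (9) holds at $s$, it continues to hold. After $\ell$ phases, it therefore holds at every $s\in\mathcal C$, except with probability $S2^{-\ell}$. Start from $u=2$ and repeat this argument $\ell$ times. Except with probability $\ell S2^{-\ell}$, after at most $\ell^3$ epochs we have

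$$\max_{\mathcal C}G\le2\eta+2^{1-\ell}\le3\eta.$$

The number of marks equal to $J$ at times $2,\dots,T$ is binomial with mean at least $4\ell^3-1$. By a Chernoff bound, these epochs finish by time $T$, except with probability $e^{-\ell}$. Substituting $N\ge T/(8\ell^3)$ and using (6) proves both conclusions for the reference run. For large $C_0$, agreement with the actual run gives the stated probability. That agreement and (6) use none of the hypotheses. ∎

### 4.3 Proofs of the theorems

**Proof of Theorem 4.2.** Apply Proposition 4.3 with $U=v^\star$ and $\beta=0$. Since $v^\star(x)-\gamma P_xv^\star=\alpha r_x$, inequality (4) gives

$$\sum_xd_s(x)\,\mathrm{sd}_U(x)^2\le\alpha^2/2+2\gamma^2\sum_xd_s(x)\mathbb V(P_x,v^\star)\le5\alpha.$$

Cauchy–Schwarz gives $\Sigma\le\sqrt{5\alpha\kappa}$. For the last claim, require normalized error $\alpha\epsilon\le1$. ∎

**Proof of Theorem 4.1.** Put $\epsilon_0=\ell^8\sqrt{H/(\mu T)}$. We may assume $\epsilon_0\le1/2$, since the claim is otherwise trivial. Then $1/T\le\epsilon_0/H\le1/2$, so Algorithm 1 runs some $\alpha\in(\epsilon_0/(2H),\epsilon_0/H]$.

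Let $h=h^\star-\min h^\star$ and $U=\rho^\star+\alpha h/\gamma$. By (1), every pair satisfies

$$\alpha r(x,a)+\gamma P_{x,a}U\le\rho^\star+\alpha h(x)\le U(x),$$

with equality in the first step when $a=\pi(x)$. Thus $v^\star\le U\le2$, and Proposition 4.3 applies with $\mathcal C=\mathcal S^\circ$ and $\beta=2\alpha H$.

We have $h(x)-\gamma P_xh\le1+\alpha H\le3/2$, so (4) gives $\sum_xd_s(x)\mathbb V(P_x,h)\le12H$. Hence $\sum_xd_s(x)\mathrm{sd}_U(x)^2\le25\alpha^2H$ and $\Sigma\le5\alpha\sqrt{H/\mu}$. It follows that

$$\min_{\mathcal S^\circ}L_\alpha\ge\rho^\star-C\Big(\alpha H+\ell^2\sqrt{\frac H{\mu T}}+\frac{\ell^{15}}{\alpha\mu T}\Big)\ge\rho^\star-C\epsilon_0.$$

With probability at least $1-\delta/2$, this holds together with $L\le v^{\widehat\pi}$ for all the parallel runs.

Each stretch of $\lceil2t_{\rm hit}\rceil$ steps reaches a given state of $\mathcal S^\circ$ with probability at least $1/2$. Except with probability $(S+1)2^{-\ell}\le\delta/2$, the trajectory therefore enters $\mathcal S^\circ$ in its first half and sees all of $\mathcal S^\circ$ in its second half. In that case $\widehat{\mathcal S}=\mathcal S^\circ$. The selected run has $\min_{\mathcal S^\circ}L\ge\rho^\star-C\epsilon_0$, and (2) gives the error bound. Appendix A gives the resource bounds. ∎

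## 5 A MATCHING LOWER BOUND

**Theorem 5.1.** *Let $\bar H\ge2$, $0<\bar\mu\le1/12$, $0<\epsilon\le1/16$ and $\bar t\ge2\bar H+2/\bar\mu$. Consider communicating instances with $S=2$, $A=4$, $H\le\bar H$, $\mu\ge\bar\mu$ and $t_{\rm hit}\le\bar t$. Suppose that, on each of them, a learner returns with probability at least $3/4$ a deterministic policy that is $\epsilon$-optimal from every state. Then*

$$T=\Omega\Big(\frac{\bar H}{\bar\mu\epsilon^2}+\bar t\Big),$$

*even if the learner has unlimited memory and knows $\pi_b$.*

The proof, in Appendix E, uses the standard two-point method. Together with Theorem 4.1, it identifies the minimax rate of these classes up to logarithmic factors, with or without the model-free restriction.

## 6 DISCUSSION

For stationary behavior that covers a Bellman-optimal policy, a model-free learner does not need to control its data to attain the minimax average-reward rate. Two facts explain why waiting is cheap. The trajectory may take a long time to cross the state space, but its expected return time from a random successor of $(x,\pi(x))$ is at most $1/\mu_x$. Bellman updates pass information along exactly these transitions.

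Several questions remain. Our logarithmic powers are large, and we have not tested the algorithm numerically. The comparison of clocks uses stationarity, so it says nothing about a behavior policy that changes over time. Finally, the hitting-time lower bound concerns deterministic output, and randomized policies may allow a smaller term.

## A CONFIDENCE BOUNDS AND IMPLEMENTATION

**Proof of Lemma 3.1.** If $m\le1$, use $\mathbb EX\le\mathbb E(X-\lambda)^++\lambda$.

For $m\ge2$ independent copies of a variable $Z\in[0,b]$, Theorems 4 and 10 of Maurer & Pontil (2009) imply that, with probability at least $1-5e^{-\ell}$,

$$|\bar Z-\mathbb EZ|\le\sqrt{\frac{2\widehat V\ell}m}+\frac{7b\ell}{3(m-1)},\qquad \sqrt{\widehat V}\le\sqrt{\operatorname{Var}Z}+b\sqrt{\frac{2\ell}{m-1}}.$$

Apply this to $Z=\min\{X,b\}$ for every $b\in\Lambda$. Every candidate in the definition of LCB is then at most $\mathbb EX$. Given $\lambda\ge1/T$, choose the smallest $b\in\Lambda$ with $b\ge\min\{\lambda,1\}$. It satisfies

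$$b\le2\lambda,\qquad \mathbb EX-\mathbb EZ\le\mathbb E(X-\lambda)^+,$$

$$\operatorname{Var}Z\le\mathbb E\big(Z-\min\{\mathbb EX,b\}\big)^2\le4\,\mathbb E\min\{\lambda^2,(X-\mathbb EX)^2\}.$$

This candidate proves the upper bound in (5). ∎

**Agreement of the two runs.** In the reference run, fix a time $t\le T$, a level and a pair. The function being recorded at that level is $\mathcal F_t$-measurable, and it stays fixed until the record is next emptied. Given $\mathcal F_t$, the successive transitions from that pair are independent and identically distributed. If there are only finitely many, extend the sequence with independent draws.

Apply Lemma 3.1 to the first $m$ of these transitions for each $m\le T$. By a union bound, no confidence bound is corrected through time $T$, except with probability $5SAT^2\ell^2e^{-\ell}\le\delta/(4\ell)$. When none is corrected, the two runs agree by induction on time.

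**Resources.** There are $O(SA\log T)$ records, each with $O(\log T)$ scalars. We store the times $\sigma_j$ and give every record a timestamp. A level-$j$ record last written before $\sigma_j$ is treated as empty.

Snapshots are handled similarly. If $L(y)$ has not been written after $\sigma_j$, then $L^j(y)$ equals its current value. Immediately before writing $L(y)$, we save all its current snapshot entries. One step therefore touches $O(\log T)$ records and snapshot entries, at a cost of $O(\log^2T)$ operations. Algorithm 1 multiplies space and time by $O(\log T)$.

## B CHANGING CLOCKS: PROOF OF LEMMA 4.4

For $x\in\mathcal C$, let $\tau(z,x)\le t_{\rm hit}$ be the expected number of steps for the behavior chain to reach state $x$ from state $z$, with $\tau(x,x)=0$. First-step analysis and the formula $1/\nu(x)$ for the mean return time give

$$\mathbb E[\tau(s_{t+1},x)\mid s_t=z]=\tau(z,x)-1+\frac{\mathbf 1\{z=x\}}{\nu(x)}.\tag{10}$$

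By optional stopping, every stopping time $\theta\ge t_0$ of finite mean satisfies

$$\frac{\mathbb E\,\#\{t\in[t_0,\theta):s_t=x\}}{\nu(x)}=\mathbb E[\theta-t_0]+\mathbb E\,\tau(s_\theta,x)-\tau(s_{t_0},x).\tag{11}$$

Take $\theta=t_+$ in (11). Separately, take $z=x$ in (10) and keep only the contribution of the action $\pi(x)$. These choices give

$$\langle1\rangle_x\le N+t_{\rm hit}\le2N,\qquad \sum_yP_x(y)\tau(y,x)\le\frac1{\mu_x}.\tag{12}$$

**Lemma B.1** (Change of clock). *Let $x,y\in\mathcal C$ and $z=s_{t_0}$. Let $F\ge0$ be bounded and adapted, with $F_t\le F_{t-1}$ whenever $t>t_0$ and $s_t\ne y$. Then*

$$\langle F\rangle_x\le\langle F\rangle_y+F_{t_0}\big[\tau(z,y)+\tau(y,x)-\tau(z,x)\big],$$

*and the expression in brackets is nonnegative.*

*Proof.* Set $F_t=0$ for $t\ge t_+$, which preserves the hypotheses. Cut time at the arrivals at $y$.

In a cycle that starts with an arrival at time $t$, the process is at most $F_t$. By (11), applied from that arrival, the expected number of times the cycle is in state $x$ equals $\nu(x)/\nu(y)$. The cycle therefore contributes at most $F_t/\nu(y)$ to $\langle F\rangle_x$ in conditional expectation. Summing over cycles gives $\langle F\rangle_y$.

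Before the first arrival at $y$, the process is at most $F_{t_0}$. By (11), the expected time spent in $x$ during this segment, divided by $\nu(x)$, is the expression in brackets. ∎

**The gap.** Apply Lemma B.1 to $F_t=G_t(y)$, multiply by $\gamma d(x)P_x(y)$, and sum over $x$ and $y$. By (3), the terms on the clock of $y$ add up to $[\![G]\!]-\alpha\langle G(s)\rangle_s$. By (3) and (12), the boundary terms add up to at most

$$u\Big(\sum_yd(y)\tau(z,y)+\kappa-\gamma\sum_xd(x)\tau(z,x)\Big)\le u(\kappa+\alpha t_{\rm hit}).$$

Writing $(PF)(x)=P_xF$, we obtain

$$\alpha\langle G(s)\rangle_s\le[\![G-\gamma PG]\!]+u(\kappa+\alpha t_{\rm hit}).$$

By (7) and (12), $[\![G-\gamma PG]\!]\le2N\alpha\beta+E-[\![\Delta^-]\!]$. This proves the first claim.

**The entropy.** The process $\Phi(D^j_t(y))$ is zero at $t_0$. It can rise only when $s_t=y$, because $L(y)$ changes only then and refreshing a snapshot can only decrease $D^j(y)$. Lemma B.1 and (3) therefore give

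$$\gamma[\![P\Phi(D^j)]\!]\le[\![\Phi(D^j)]\!].$$

Convexity gives $\Phi(\gamma z)\le\gamma\Phi(z)$. Since $0\le\Phi'\le\ell$,

$$\gamma[\![\mathrm{Ent}^j]\!]\le[\![\Phi(D^j)-\Phi(\gamma PD^j)]\!]\le\ell\,[\![(D^j-\gamma PD^j)^+]\!].$$

By (7), the last positive part is at most $\Delta^+_{\sigma_j}+\Delta^-$. The second claim follows because $\gamma\ge1/2$. ∎

## C RANDOM SNAPSHOTS: PROOF OF LEMMA 4.5

**Runs.** Fix $x\in\mathcal C$. Let $t_1<t_2<\cdots$ be its visits from time $t_0$ onward, and let $n$ of them lie in the epoch. By (12), $\mathbb En\le2N\mu_x$. For $k\ge1$, define

$$Z_k=\max\{\zeta_t:t_k<t\le t_{k+1}\},\qquad p_j=\mathbb P(Z_k\ge j).$$

By the strong Markov property, $Z_k$ is independent of the history through $a_{t_k}$, and its law does not depend on $k$. We have

$$p_0=1,\qquad p_j/2\le p_{j+1}\le p_j\quad(j<J),\qquad \frac1N\le p_J\le\frac1{N\mu_x}.\tag{13}$$

The factor $1/2$ holds because the first mark of size at least $j$ has size at least $j+1$ with probability $1/2$. The last bound uses $\mathbb E[t_{k+1}-t_k]=1/\mu_x$.

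A *$j$-run* is a maximal set of visits in the epoch that share the same $\sigma_j$. It ends at its first visit $k$ with $Z_k\ge j$. Given the history at any visit, the number of visits remaining in its $j$-run, including itself, is geometric with mean $1/p_j$.

The epoch has no visit only if a mark equal to $J$ occurs in $(t_0,t_1]$. Hence

$$\mathbb P(n=0)\le t_{\rm hit}/N\le1/8,\qquad \mathbb P(1\le n<N\mu_x/8)\le p_JN\mu_x/8\le1/8.$$

This proves the last claim of the lemma.

**Changes that precede a snapshot.** Let $\mathcal B^j_t$ be the event that a mark of size at least $j$ occurs between $t$ and the first visit to $x$ at or after $t$, endpoints included. Put

$$K_j=\sum_yP_x(y)\sum_{t>t_0}\big(L_t(y)-L_{t-1}(y)\big)\mathbf 1\{\mathcal B^j_t\}.$$

An increment at $y$ is nonzero only if $s_t=y$, and it is determined before $\zeta_t$ and $a_t$ are drawn. Given that history, $\mathcal B^j_t$ has a probability $\psi_j(y)$ that depends only on $y$. Conditioning $Z_k$ on the successor of visit $k$ shows that $\sum_yP_x(y)\psi_j(y)=p_j$. Each coordinate of $L$ rises by at most one in total, so

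$$\mathbb EK_j\le p_j.\tag{14}$$

**Residuals at snapshots.** We suppress the argument $x$ of $\Delta$ and put $e=\mathbb E\sum_{k=1}^n\Delta^+_{t_k}$. Consider a $j$-run whose first visit is $k+1$, where $k\ge0$. Its snapshot time $\sigma$ lies in $[t_k,t_{k+1}]$. Monotonicity of $L$ gives

$$\Delta^+_\sigma\le\Delta^+_{t_k}+P_x(L_\sigma-L_{t_k}).\tag{15}$$

If $k\ge1$, then $Z_k\ge j$. The event $\mathcal B^j_t$ holds for every $t\in(t_k,\sigma]$, and these intervals are disjoint for different runs.

Sum (15) over all visits of all runs. The term $\Delta^+_{t_0}$ from the first run is counted at most $n$ times. Every other term is known at the first visit of its run, and that run has conditional mean length $1/p_j$. Thus

$$\mathbb E\sum_{k=1}^n\Delta^+_{\sigma_j(t_k)}\le\Delta^+_{t_0}\mathbb En+\frac1{p_j}\mathbb E\Big[\sum_{k=1}^n\Delta^+_{t_k}\mathbf 1\{Z_k\ge j\}+K_j\Big]\le2N\mu_x\Delta^+_{t_0}+e+1.$$

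Multiplying by $d(x)/\mu_x$ and summing over $x$ proves the first inequality.

For the second, apply (15) with $\sigma=t_+$ and $k=n$. If $n\ge1$, then $Z_n=J$. By (13) and (14),

$$\mathbb E\Delta^+_{t_+}\le\mathbb P(n=0)\Delta^+_{t_0}+p_Je+\mathbb EK_J\le\frac{\Delta^+_{t_0}}8+\frac{e+1}{N\mu_x}.$$

Multiply by $Nd(x)$ and sum over $x$. ∎

## D ESTIMATION ERROR: PROOF OF LEMMA 4.6

We keep the notation of Appendix C for a fixed $x$. Let $\mathrm{err}^j_k\in[0,1]$ be the true mean minus the level-$j$ confidence bound used at visit $k$. Let $m^j_k$ be the position of that visit in its $j$-run. The record then holds $m^j_k-1$ observations.

The score from visit $k$ has entered $L(x)$ by visit $k+1$. Hence

$$\Delta^+_{t_{k+1}}\le\sum_j\mathrm{err}^j_k+P_x(L_{t_{k+1}}-L_{t_k}).$$

Since $\Delta^+_{t_1}\le1$, summation gives

$$e\le2+\sum_{j=0}^J\mathbb E\sum_{k=1}^n\mathrm{err}^j_k.\tag{16}$$

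**Lengths of runs.** Let $\mathcal G$ be the event that, for all $j\le j'$, every $j'$-run contains at most $\ell p_j/p_{j'}$ different $j$-runs. Each such count is geometric with success probability $p_{j'}/p_j$. Also, $n$ is dominated by a geometric variable of mean $N$. A union bound and Cauchy–Schwarz give, for large $C_0$,

$$\mathbb P(\mathcal G^c)\le\ell^2Ne^{1-\ell},\qquad \mathbb E[n^2\mathbf 1\{\mathcal G^c\}]\le1.\tag{17}$$

A $0$-run is a single visit. On $\mathcal G$, every $j$-run therefore has at most $\ell/p_j\le T$ visits. Bounding each harmonic sum by $\ell$, we get

$$\sum_{k\text{ in one }j'\text{-run}}\frac1{m^j_k}\le\frac{\ell^2p_j}{p_{j'}}\qquad\text{on }\mathcal G.\tag{18}$$

**What entropy controls.** Let $D$ take values in $[0,1]$, and write $c=P_xD$ and $\mathrm{Ent}(D)=P_x\Phi(D)-\Phi(c)$. If $\lambda\ge2(c+1/T)$, then

$$P_x\min\{\lambda^2,(D-c)^2\}\le3\lambda\,\mathrm{Ent}(D),\qquad P_x\big[D\mathbf 1\{D>\lambda\}\big]\le12\,\mathrm{Ent}(D).\tag{19}$$

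To see this, let $b(a)=\Phi(a)-\Phi(c)-\Phi'(c)(a-c)$, so that $\mathrm{Ent}(D)=P_xb(D)$. With $z=|a-c|$, Taylor's theorem gives

$$b(a)\ge\frac{z^2}{2(\max\{a,c\}+1/T)}\ge\frac{z^2}{2z+\lambda}\ge\frac{\min\{\lambda^2,z^2\}}{3\lambda}.$$

If $a>\lambda$, then $z\ge a/2$ and $\max\{a,c\}+1/T\le3a/2$, so $b(a)\ge a/12$. This proves (19).

**Levels $j<J$.** At visit $k$, the level-$j$ record estimates the mean of

$$B_k=D^{j+1}_{t_k}-D^j_{t_k}\ge0.$$

Write $\mathrm{Ent}^j_k$ for $\mathrm{Ent}^j_{t_k}(x)$. For $\lambda\ge2(P_xD^{j+1}_{t_k}+1/T)$, applying (19) to both terms of $B_k$ gives

$$P_x\min\{\lambda^2,(B_k-P_xB_k)^2\}\le6\lambda(\mathrm{Ent}^j_k+\mathrm{Ent}^{j+1}_k).$$

Substitute this into (5) and apply the arithmetic–geometric mean inequality. For every such $\lambda$,

$$w_k:=\big(\mathrm{err}^j_k-\xi\,\mathrm{Ent}^j_k-\xi\,\mathrm{Ent}^{j+1}_k\big)^+\le P_x(B_k-\lambda)^++\frac{C\lambda\ell}{\xi m^j_k}.\tag{20}$$

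The variable $w_k\in[0,1]$ is known at visit $k$. The truncation term in (20) has no small coefficient, so we obtain one by charging it to a coarser level. Put $\vartheta=\xi/(24\ell)$.

*Case 1: $p_J>\vartheta p_j$.* Take $\lambda=4$, so that the truncation term vanishes. The visits in the epoch form at most one $J$-run. By (17) and (18),

$$\mathbb E\sum_{k=1}^nw_k\le1+\frac{C\ell^3}{\xi\vartheta}\le\frac{C\ell^4}{\xi^2}.$$

*Case 2: $p_J\le\vartheta p_j$.* Let $j'>j$ be the first level with $p_{j'}\le\vartheta p_j$. By (13), $p_{j'}\ge\vartheta p_j/2$. Write $k\preceq k'$ if $k\le k'$ and both visits belong to the same $j'$-run. Given the history at visit $k$, the expected number of such $k'$ is $1/p_{j'}$. Therefore

$$\mathbb E\sum_{k=1}^nw_k=p_{j'}\,\mathbb E\sum_{k'=1}^n\ \sum_{k\preceq k'}w_k.\tag{21}$$

By (17), the event $\mathcal G^c$ contributes at most one to the right side. We now work on $\mathcal G$.

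For each $k'$, put $\bar D=D^{j'}_{t_{k'}}$ and $\lambda_{k'}=2(P_x\bar D+1/T)$. If $k\preceq k'$, then $B_k\le D^{j+1}_{t_k}\le\bar D$. Inequality (20) holds for all admissible thresholds at once, so we may use $\lambda_{k'}$ although it depends on later data.

Within one $(j+1)$-run, each $B_k$ with $k\le k'$ is at most the increase of $L$ from the snapshot of that run to its last visit up to $k'$. For $k\preceq k'$, these time intervals do not overlap and lie in $[\sigma_{j'}(t_{k'}),t_{k'}]$. Thus, coordinatewise,

$$\sum_{k\preceq k'}B_k\le\frac{\ell}{p_{j+1}}\bar D.$$

Since $(B_k-\lambda_{k'})^+\le B_k\mathbf 1\{\bar D>\lambda_{k'}\}$, inequalities (18)–(20) give

$$p_{j'}\sum_{k\preceq k'}w_k\le\frac{12\ell p_{j'}}{p_{j+1}}\mathrm{Ent}^{j'}_{k'}+\frac{C\ell^3p_j}{\xi}\lambda_{k'}\le\xi\,\mathrm{Ent}^{j'}_{k'}+\frac{C\ell^3p_j}{\xi}\lambda_{k'}.$$

The same argument for the $j'$-runs of the epoch gives $\sum_{k'}P_xD^{j'}_{t_{k'}}\le\ell/p_{j'}$. Since $n\le T$ on $\mathcal G$, we have $\sum_{k'}\lambda_{k'}\le4\ell/p_{j'}$. Substitution into (21) yields

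$$\mathbb E\sum_{k=1}^nw_k\le\xi\,\mathbb E\sum_{k=1}^n\mathrm{Ent}^{j'}_k+\frac{C\ell^5}{\xi^2}.$$

In either case, for every $j<J$,

$$\mathbb E\sum_{k=1}^n\mathrm{err}^j_k\le3\xi\sum_{i=0}^J\mathbb E\sum_{k=1}^n\mathrm{Ent}^i_k+\frac{C\ell^5}{\xi^2}.\tag{22}$$

**Level $J$.** Throughout the epoch, this record samples $\alpha R+\gamma L_{t_0}(s')$. The standard deviation of that variable is at most

$$\omega_x=\mathrm{sd}_U(x)+\gamma\sqrt{\mathbb V(P_x,G_{t_0})}.$$

Apply (5) with $\lambda=1$, sum over $k$, and use Jensen's inequality with $\mathbb En\le2N\mu_x$. We obtain

$$\mathbb E\sum_{k=1}^n\mathrm{err}^J_k\le C\omega_x\sqrt{\ell N\mu_x}+C\ell^2.$$

By (4) and (7),

$$N\gamma^2\sum_xd(x)\mathbb V(P_x,G_{t_0})\le4(N\alpha\beta+I)\le4(W+I).$$

Weight the level-$J$ errors by $d(x)/\mu_x$ and sum over $x$. By Cauchy–Schwarz, their total is at most

$$C\sqrt{\ell N}\,\Sigma+C\sqrt{\ell\kappa(I+W)}+C\ell^2\kappa\le C\sqrt{\ell N}\,\Sigma+\xi(I+W)+\frac{C\ell^2\kappa}{\xi}.\tag{23}$$

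Finally, multiply (16) by $d(x)/\mu_x$ and sum over $x$. Use (22) for each of the $J\le\ell$ lower levels and (23) for level $J$. This proves Lemma 4.6. ∎

## E PROOF OF THEOREM 5.1

We construct two pairs of instances, each indexed by $\theta\in\{1,2\}$. Within a pair, the behavior policy is the same and no deterministic policy is $\epsilon$-optimal for both instances. A successful learner therefore forces the two trajectory laws to have total variation distance at least $1/2$.

The states are $x$ and $y$, and the trajectory starts at $x$. By Wald's identity, the expected wait for the required action after reaching a state is at most $1/\mu$. Hence $t_{\rm hit}\le1+\max\tau+1/\mu$.

**The statistical term.** Let $p=1/\bar H$. The reward is one at $x$ and zero at $y$. Every action changes the state with probability $p$, except that action $\theta$ at $x$ does so with probability $(1-8\epsilon)p$. In both states, the behavior policy plays actions 1 and 2 with probability $3\bar\mu$ each, and otherwise plays action 3.

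A policy that uses $\theta$ at $x$ has average reward $1/(2-8\epsilon)\ge1/2+2\epsilon$. Every other deterministic policy has average reward $1/2$. The bias span is $\rho^\star/p\le\bar H$. Both states have stationary mass at least $1/3$. For the optimal policy that always plays $\theta$, we thus have $\mu\ge\bar\mu$ and $t_{\rm hit}\le1+2\bar H+1/\bar\mu\le\bar t$.

A step is informative with probability at most $6\bar\mu$. In either direction, the relative entropy between Bernoulli laws with parameters $p$ and $(1-8\epsilon)p$ is at most $256\epsilon^2p$. The relative entropy between the trajectory laws is therefore at most $1536\,T\bar\mu\epsilon^2/\bar H$. Pinsker's inequality gives $T\ge\bar H/(3072\,\bar\mu\epsilon^2)$.

**The hitting-time term.** At $x$, actions 1 and 2 stay and earn one, while actions 3 and 4 move to $y$ and earn zero. At $y$, action $\theta$ stays and earns one, action $\theta+2$ moves to $x$ and earns zero, and the other two actions stay and earn zero. With $q=4/\bar t\le1/4$, the behavior policy plays actions 3 and 4 with probability $q$ each, and actions 1 and 2 with probability $1/2-q$ each.

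Here $\rho^\star=1$, and we may take $h^\star=0$. The stationary law is $(1/3,2/3)$. For the optimal policy that always plays $\theta$, we have $\mu\ge1/12$ and $t_{\rm hit}\le13+1/q\le\bar t$.

An $\epsilon$-optimal deterministic policy must play $\theta$ or $\theta+2$ at $y$. The two trajectory laws agree until $y$ is reached, so their total variation distance is at most $2qT$. Hence $T\ge\bar t/16$. Combining the two bounds proves the theorem. ∎
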